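# Taking No for an Answer: The Cost of Blacklisting in Democratic Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In democratic federated learning, clients may decline the server's invitations, and those who decline are not asked again. The convergence bound given for this paradigm has a non-vanishing heterogeneity term. Standard remedies estimate each client's participation rate from a long history, which a blacklist makes unavailable.**

**In this paper, we determine what it costs to remove that term. We consider an unlimited pool of clients, each of which accepts invitations independently with a fixed, unknown probability of at least a known $a\in(0,1)$. A client is blacklisted after a fixed number of refusals, and each acceptance yields a bounded number of stochastic gradients. For smooth non-convex objectives in unrestricted dimension, with bounded noise and heterogeneity, the optimal expected number of invitations for an $\epsilon$-stationary point is $\epsilon^{-\kappa}$ up to logarithmic factors, where**

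$$\kappa=\max\Big\{4,\ \frac{6+\theta}{1+\theta},\ \frac2\theta\Big\},\qquad \theta=\frac4\pi\arctan\sqrt a. \tag{1}$$

**In this model, the $O(\epsilon^{-4})$ complexity of stochastic gradient descent is attainable when $a>1/3$, and is unattainable by any algorithm when $a<1/3$.**

## I. Introduction

Federated learning (FL) usually assumes that a selected client will train. Su, Li and Li [1] proposed *democratic FL*, in which a client may decline an invitation and the server may turn a client away. Their server also respects a refusal permanently: clients that decline are placed on a blacklist [1, Sec. V]. The convergence bound they state after $R$ rounds has the form $O(R^{-1/2})+O(\sigma_G^2)$, where $\sigma_G$ bounds the heterogeneity of the clients' gradients.

How far can this bound be improved? If some clients never participate, an $\Omega(\sigma_G^2)$ error is unavoidable [2]. Suppose instead that every client accepts with probability at least $a$. A server without a blacklist could then ask a randomly chosen client until it agrees, and obtain an unbiased gradient from at most $1/a$ invitations on average.

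The blacklist rules this out. Some clients leave before revealing anything about their data. Others leave long before their acceptance probabilities can be estimated. Since willingness may be correlated with data, it is unclear whether the error can vanish at all.

We answer this question for an unlimited pool of clients with fixed acceptance probabilities and independent answers, under the smoothness and variance assumptions of [1]. The bound $a$ is known, the numbers of tolerated refusals and of gradients per acceptance are fixed, and the dimension is unrestricted. Our contributions are as follows.

- We give an algorithm that never contacts a client after its first refusal, yet reaches $\mathbb E\|\nabla f\|^2\le\epsilon^2$ with $\tilde O(\epsilon^{-\kappa})$ expected invitations. For $a>1/3$ it needs only $O(\epsilon^{-4})$, which corresponds to the $R^{-1/2}$ rate with no error floor.
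- We prove a matching $\tilde\Omega(\epsilon^{-\kappa})$ lower bound for all randomized algorithms that observe answers and stochastic gradients. It permits arbitrary client selection, aggregation and staleness. Tolerating any fixed number of refusals therefore gives the same exponent as tolerating one.
- We identify three regimes, separated at $a=1/3$ and $a\approx0.136$. In the middle regime, both the algorithm and the lower bound turn on correlations between two gradients of the same client.

## II. Preliminaries and Related Work

Anarchic FL [2] established the $\Omega(\sigma_G^2)$ floor under unrestricted participation. FedAU [3] removes the bias caused by unknown Bernoulli participation by measuring the intervals between a client's appearances. FedSWE [4] handles non-stationary availability by compensating for missed rounds. Both rely on absent clients returning. Morishita [5] corrects for clients that never enroll, assuming that observed covariates explain the selection. We have no such covariates.

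Without selection bias, the complexity of smooth non-convex stochastic optimization is $\Theta(\epsilon^{-4})$ [6]. Our hard objective adapts the chain constructions of [6], [7]. We bound the information in a client's gradients by the second-moment method for Gaussian mixtures [8].

Complex analysis has been used to obtain minimax rates for estimating unseen parts of a population by Polyanskiy, Suresh and Wu [9] and by Polyanskiy and Wu [10]. These are the closest precedents for Lemmas 1 and 3, which form a dual pair in the sense of [10].

Our algorithm borrows three further ideas. The first is the multilevel decomposition of a biased gradient [11]. The second is to store a bias correction and refresh it only occasionally, as Pan and Yang [12] do in bilevel optimization. The third is online least-squares prediction [13], with labels requested at random [14].

## III. Democratic Federated Learning with a Blacklist

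**Client-Server Interaction.** Clients are independent draws from an unknown population $\nu$. Client $k$ has an objective $f_k$ and an acceptance probability $p_k\in[a,1]$, which may be arbitrarily dependent. The global objective is $f=\mathbb E_\nu f_k$.

The server may invite a new client, or an earlier one that has declined fewer than $r$ times. An acceptance entitles it to at most $Q$ stochastic gradients $g_k(x)$, at adaptively chosen points and times. This covers local training, early stopping and stale updates. The server observes only answers and gradients.

A volunteer drawn with probability proportional to $p_k$ can be simulated with at most $1/a$ expected invitations. We therefore do not model such join requests separately.

**Reference Clients.** To draw a *reference client*, the server tries new clients until one accepts twice in a row, abandoning each at its first refusal. This costs at most $2/a^2$ expected invitations and provides two gradients. A reference client has law $\nu'$, with $d\nu'/d\nu=p_k^2/\mathbb E_\nu p_k^2$. Define

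$$g(x)=\mathbb E_{\nu'}\nabla f_k(x),\qquad d_k(x)=\nabla f_k(x)-g(x).$$

We estimate $d_k(x)$ by $\hat d_k(x)=g_k(x)-g_{k'}(x)$, with a new reference client $k'$ each time.

**Signed Weights.** For $l\ge1$, let

$$\rho_l=1-\frac1{2l},\qquad \beta_l=2\arctan\sqrt{\rho_la},\qquad \lambda_l=\frac{(l+1)\ln2}{\beta_l}.$$

Define weights $\omega_{l,j}$ by

$$h_l(z)=\frac{\cosh\big(\lambda_l\arccos\big(\frac{1+z}{1-z}\cos\beta_l\big)\big)}{\cosh(\lambda_l\beta_l)},\qquad \frac{1-h_l(z)}{1-z}=\sum_{j\ge0}\omega_{l,j}z^j. \tag{2}$$

In a *level-$l$ trial* at $x$, the server invites a new client $k$ repeatedly until it declines. Before each invitation, the server ends the trial itself with probability $1-\rho_l$. It requests a gradient only at the first acceptance. If there are $J$ acceptances, the trial returns $\omega_{l,J}\hat d_k(x)$, or zero when $J=0$.

Let $F_l(p)=\mathbb E[\omega_{l,J}\mid p_k=p]$ and $F_0=0$. The level-$l$ correction is

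$$D_l(x)=\mathbb E_\nu\big[(F_l-F_{l-1})(p_k)\,d_k(x)\big].$$

**Direct Estimates.** Take $\epsilon=2^{-n}$ with $n\ge1$, and put $e_l=\epsilon/l^2$ and $\gamma=1/\theta-1$. A *direct estimate* of $D_l(x)$ averages $\lceil4^{\gamma l}/e_l^2\rceil$ independent differences between a level-$l$ trial and a level-$(l-1)$ trial. A level-$0$ trial returns zero.

**Predicted Estimates.** Direct estimates are expensive at high levels, so the server learns to predict them. Each such level keeps a list of pairs $(z_j,y_j)$, initially empty. Let $Y=\sum_j\|y_j\|$. The *prediction* at $x$ is zero if $Y=0$. Otherwise it is the average of $\lceil Y^2/e_l^2\rceil$ independent copies of

$$Y\,\Big\langle \frac{y_j}{\|y_j\|},\hat d_k(z_j)\Big\rangle\,\hat d_k(x). \tag{3}$$

Here $j$ is drawn with probability $\|y_j\|/Y$, and $k$ is a reference client whose two gradients are taken at $z_j$ and $x$.

Put $\sigma^2=4\sigma_G^2+2\sigma_L^2$, with $\sigma_G,\sigma_L$ as in Assumption 3 below. With probability $\alpha_l=l^22^{-l-1}<1$, the server *audits* the prediction. It computes a direct estimate and appends $\big(x,(\text{direct estimate}-\text{prediction})/\sigma^2\big)$ to the list.

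**Algorithm Summary.** Let $T=4^n$, $\eta=1/(96L)$ and $l_*=n\theta/(1+\theta)$. Let $q_l$ be the largest power of two not exceeding $2^{l+1}/l^2$. For $l\le n$, this is a positive integer dividing $T$.

> **Algorithm 1** Server-side algorithm.
>
> Set $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. Average the gradients of $4^n$ reference clients at $x_t$ to obtain $\hat g$.
> 2. For each $1\le l\le n$ with $q_l\mid t$, refresh $\hat D_l$ at $x_t$. Use a direct estimate if $l\le l_*$. Otherwise use a prediction, and audit it with probability $\alpha_l$.
> 3. Set $v_t=\hat g+\sum_{l=1}^n\hat D_l$ and $x_{t+1}=x_t-\eta v_t$.
>
> Return one of $x_0,\dots,x_{T-1}$ uniformly at random.

**Key Differences from Related Work.** Algorithm 1 never estimates an individual $p_k$. Its weights can be negative, and they cancel the bias only across the population. It also sends old models to clients deliberately, because a client's gradients at those models serve as covariates in (3).

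## IV. Blacklisting: Convergence Analysis and Lower Bounds

The first three assumptions correspond to those of [1]. The fourth specifies how clients answer.

**Assumption 1** (Smoothness)**.** *Each $\nabla f_k$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Unbiased Local Gradient)**.** *Each stochastic gradient uses fresh randomness, and $\mathbb E[g_k(x)\mid k]=\nabla f_k(x)$.*

**Assumption 3** (Bounded Variances)**.** *For all $k$ and $x$, $\mathbb E[\|g_k(x)-\nabla f_k(x)\|^2\mid k]\le\sigma_L^2$ and $\|\nabla f_k(x)-\nabla f(x)\|\le\sigma_G$.*

**Assumption 4** (Answers)**.** *Given the client, its answers are independent of each other and of the gradient noise. Each is an acceptance with probability $p_k\in[a,1]$.*

We fix $a\in(0,1)$, integers $r,Q\ge1$, and $L,\Delta,\sigma_L,\sigma_G>0$. The symbols $O$, $\lesssim$ and $\asymp$ hide constants depending only on these parameters. A tilde also hides powers of $\log(1/\epsilon)$.

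Consider algorithms whose output $\hat x$ satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance in every dimension. Let $N(\epsilon)$ be the infimum of their worst-case expected numbers of invitations. Lemmas 1 and 2 support the upper bound on $N(\epsilon)$, and Lemmas 3–5 support the lower bound.

**Lemma 1.** *A level-$l$ trial sends its client at most $2l$ invitations in expectation. The weights are real, $\omega_{l,0}=0$, and for all $p\in[a,1]$,*

$$|F_l(p)-1|\le2^{-l},\qquad \mathbb E[\omega_{l,J}^2\mid p]\lesssim4^{\gamma l}.$$

*Proof.* The first claim follows from the stopping probability $1/(2l)$.

The cosine maps the strip $|\mathrm{Re}\,\zeta|<\pi/2$ onto the right half-plane, identifying only $\zeta$ and $-\zeta$. Since $\cosh(\lambda_l\zeta)$ is even, $\cosh(\lambda_l\arccos v)$ is analytic for $\mathrm{Re}\,v>0$, the singularity at $v=1$ being removable. It is real for $v>0$ and has modulus at most $e^{\pi\lambda_l/2}$. For real $v\ge1$, $\zeta$ is imaginary and the modulus is at most $1$.

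Thus $h_l$ is analytic on the unit disk, has real coefficients, and satisfies $h_l(0)=1$. We have $\cos\beta_l=(1-\rho_la)/(1+\rho_la)$ and $\cosh(\lambda_l\beta_l)\ge2^l$, so $|h_l|\le2^{-l}$ on $[\rho_la,1)$. Since $\pi/(2\beta_l)=1/\theta+O(1/l)$, on the whole disk

$$|h_l|\le2^{-l}\,2^{(l+1)\pi/(2\beta_l)}\lesssim2^{\gamma l}.$$

With $z=\rho_lp$, we have $\Pr(J=j\mid p)=(1-z)z^j$. Hence $F_l(p)=1-h_l(z)$ by (2). Parseval's identity on the circle of radius $\sqrt z$ gives

$$(1-z)\sum_j\omega_{l,j}^2z^j=\frac1{2\pi}\int_0^{2\pi}\big|1-h_l(\sqrt z e^{it})\big|^2\,\frac{1-z}{|1-\sqrt ze^{it}|^2}\,dt .$$

The last factor is a Poisson kernel and averages to one. The right side is therefore $O(4^{\gamma l})$. □

Given $k$, the estimate $\hat d_k(x)$ is unbiased and has second moment at most $\sigma^2$. By Lemma 1, a direct estimate is unbiased, has variance $O(e_l^2)$, and costs $O(l4^{\gamma l}/e_l^2)$ expected invitations.

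**Lemma 2.** *Let $l_*<l\le n$, $S=T/q_l$ and $K=4^{-l}/e_l^2$. The $S$ predictions at level $l$ have average mean squared error $O(e_l^2)$. Their expected cost, including audits, is $O(SK^2+Kl4^{\gamma l}/e_l^2)$.*

*Proof.* Note that $\alpha_lS\asymp K\ge1$. Let $z_1,\dots,z_S$ be the adaptively chosen refresh points. Define operators on $L^2(\nu')$ by $A_i\varphi=\mathbb E_{\nu'}[\varphi(k)d_k(z_i)]$. Then $\|A_i\|\le\sigma$ and $(A_i^*y)(k)=\langle y,d_k(z_i)\rangle$.

We have $D_l(z_i)=A_i\psi$, where

$$\psi(k)=(F_l-F_{l-1})(p_k)\,\frac{d\nu}{d\nu'}(k),\qquad |\psi|\le3\cdot2^{-l}/a^2 .$$

The same small function $\psi$ thus represents the correction at every point.

Let $I_i$ indicate an audit at refresh $i$, and let $y_i$ be the vector that an audit would append. Put $\psi_i=\sum_{j<i}I_jA_j^*y_j$ and $R_i=A_i(\psi-\psi_i)$. Write $\mathbb E_i$ for expectation given the history before refresh $i$.

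The two estimates in (3) are independent given $j$ and $k$. So (3) has conditional mean $A_i\psi_i$ and second moment at most $Y^2\sigma^4$. The prediction therefore has conditional mean squared error $\|R_i\|^2+O(e_l^2)$. Likewise, $y_i$ has conditional mean $R_i/\sigma^2$ and variance $O(e_l^2)$. It follows that

$$\begin{aligned}\mathbb E_i\|\psi-\psi_{i+1}\|^2&\le\|\psi-\psi_i\|^2+\alpha_l\,\mathbb E_i\big[-2\langle R_i,y_i\rangle+\sigma^2\|y_i\|^2\big]\\&\le\|\psi-\psi_i\|^2-\alpha_l\|R_i\|^2/\sigma^2+O(\alpha_le_l^2).\end{aligned}$$

Summing gives $S^{-1}\sum_i\mathbb E\|R_i\|^2\lesssim4^{-l}/K+e_l^2\lesssim e_l^2$. This proves the error bound, and also shows that $\sum_i\mathbb E\|y_i\|^2\lesssim Se_l^2$.

At all times, $Y\le\sum_iI_i\|y_i\|$. Split this sum into $\alpha_l\sum_i\mathbb E_i\|y_i\|$ and a martingale. Cauchy–Schwarz and orthogonality of martingale increments yield

$$\mathbb EY^2\le2(\alpha_l^2S+\alpha_l)\sum_i\mathbb E\|y_i\|^2\lesssim K^2e_l^2 .$$

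Each prediction thus costs $O(K^2)$ in expectation, and there are $O(K)$ expected audits. □

We turn to the lower bound. A client's *record* is its sequence of potential answers up to its $r$-th refusal. From now on, $J$ is the number of acceptances in the record. The next lemma constructs a population whose mean is almost invisible among participating clients, whatever their records.

**Lemma 3.** *For every sufficiently large $\lambda$, there is a law of $(p,\phi)\in[a,1)\times\{\pm1\}$ such that $\mathbb EJ^2\lesssim\lambda^2$ and*

$$\delta:=\mathbb E\phi\asymp e^{-\pi\theta\lambda/2},\qquad \mu:=\sup_{\text{records with }J\ge1}\big|\mathbb E[\phi\mid\text{record}]\big|\lesssim\lambda^re^{-\pi\lambda/2}.$$

*Proof.* Let $\rho=1-1/\lambda>a$ and $\beta=2\arctan\sqrt{a/\rho}=\pi\theta/2+O(1/\lambda)$. Put $c=\cos\beta\asymp1$ and

$$z(t)=\frac{\cosh t-c}{\cosh t+c}.$$

For real $t$, $z(t)\in[a/\rho,1)$. The population is an equal mixture of two groups.

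- In the first, $p=\rho$ and $\phi$ is a fair sign.
- In the second, $t\in\mathbb R$ has density $1/(C_\beta(\cosh t-c))$, where $C_\beta\ge\pi$ is the normalizing constant. We set $p=\rho z(t)$ and draw $\phi$ with mean $\cos\lambda t$.

Since $p\le\rho$, we have $\mathbb EJ^2\lesssim\lambda^2$. We use the classical integral [15, 3.983]

$$\int_{\mathbb R}\frac{\cos\lambda t}{\cosh t-\cos\beta}\,dt=\frac{2\pi\sinh((\pi-\beta)\lambda)}{\sin\beta\,\sinh\pi\lambda}\qquad(0<\beta<\pi).$$

Letting $\lambda\to0$ in this identity evaluates $C_\beta$, and hence

$$\delta=\frac{\pi\sinh((\pi-\beta)\lambda)}{2(\pi-\beta)\sinh\pi\lambda}\asymp e^{-\beta\lambda}\asymp e^{-\pi\theta\lambda/2}.$$

Fix a record with $J=j\ge1$. Given $p$, its probability is $p^j(1-p)^r$. The first group alone gives it probability $\rho^j\lambda^{-r}/2$. Since $z$ is even,

$$\mathbb E[\phi\,\mathbf 1_{\text{record}}]=\frac{\rho^j}{2C_\beta}\int_{\mathbb R}\frac{z(t)^{j-1}(1-\rho z(t))^r}{\cosh t+c}\,e^{i\lambda t}\,dt .$$

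One acceptance has cancelled the pole of the density at $t=i\beta$.

In the strip $0\le\mathrm{Im}\,t\le\pi/2$, we have $\mathrm{Re}\cosh t\ge0$. Hence $|z(t)|\le1$ there, and

$$|\cosh t+c|^2\ge\sinh^2(\mathrm{Re}\,t)+c^2\ge c^2\cosh^2(\mathrm{Re}\,t).$$

We may therefore move the contour to $\mathrm{Im}\,t=\pi/2$, which bounds the integral by $2^re^{-\pi\lambda/2}\pi/c$ in modulus. Dividing by the probability of the record gives $\mu\le(2\lambda)^re^{-\pi\lambda/2}/c$. □

Next we build an objective that forces the server to detect this hidden mean many times. Let $x=(x_1,\dots,x_{M+1})$ with $x_i\in\mathbb R^m$, and let $u_i\in\{\pm1\}^m$. Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. With $\tanh$ acting coordinatewise, define

$$V_i=\frac{\langle u_i,\tanh x_i\rangle}m,\qquad G_0=1,\qquad G_i=\Gamma(V_i),\qquad w_i=G_i\prod_{i<j\le M}(1-G_j),$$

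$$H=\frac1m\sum_{i,j}(|x_{ij}|-1)_+^2-\sum_{i=0}^MG_i(1+V_{i+1}),\qquad B=\sum_{i=0}^Mw_iV_{i+1}.$$

**Lemma 4.** *There is an absolute constant $C$ such that $\nabla H$ and $\nabla B$ are $C$-Lipschitz and $\|\nabla B\|\le C$. Moreover, $H(0)-\inf H\le2(M+1)$, and $\|\nabla H(x)\|\ge1/(15m)$ whenever $G_M(x)<1$.*

*Proof.* We have $H(0)=-1$ and $H\ge-2(M+1)$. The first sum in $H$ has a $2$-Lipschitz gradient. The second has a block tridiagonal Hessian with bounded blocks.

Suppose $G_M<1$, and take the least $i$ with $G_i<1$. Then $G_{i-1}=1$ and $V_i<1/2<\tanh1$, so $y=u_{ij}x_{ij}<1$ for some $j$. Because $\Gamma'\ge0$ and $1+V_{i+1}\ge0$,

$$-m\,\frac{\partial H}{\partial y}\ge\operatorname{sech}^2y+2(-y-1)_+\ge\operatorname{sech}^22>\frac1{15}.$$

For $B$, let primes denote derivatives along a unit vector $v$ with blocks $v_i$. A nonnegative function satisfies $(d\Gamma/dt)^2\le2\Gamma\sup|d^2\Gamma/dt^2|$. Hence

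$$|G_i'|\lesssim\sqrt{G_i}\,\|v_i\|,\qquad |G_i''|\lesssim\|v_i\|^2,\qquad |V_i|+|V_i'|+|V_i''|\lesssim1 .$$

The vector $w$ is the law of the last success in independent trials with success probabilities $G_0,\dots,G_M$. For $1\le i<i'\le M$, put

$$P_i=\prod_{j>i}(1-G_j),\qquad P_{ii'}=\prod_{j>i,\,j\ne i'}(1-G_j),$$

with products over $j\le M$, and let $P_M=1$. Considering the last success and the last two successes shows that $\sum_iG_iP_i\le1$ and $\sum_{i<i'}G_iG_{i'}P_{ii'}\le1$.

The vector $w$ is multilinear in the $G_i$, with $\|\partial w/\partial G_i\|_1=2P_i$ and $\|\partial^2w/\partial G_i\partial G_{i'}\|_1=2P_{ii'}$. By Cauchy–Schwarz,

$$\|w'\|_1\lesssim\sum_iP_i\sqrt{G_i}\,\|v_i\|\le1,$$

$$\|w''\|_1\lesssim\sum_i\|v_i\|^2+\sum_{i<i'}P_{ii'}\sqrt{G_iG_{i'}}\,\|v_i\|\|v_{i'}\|\le2 .$$

The product rule now bounds $B'$ and $B''$. □

**Lemma 5.** *Let $(p,\phi)\in[a,1)\times\{\pm1\}$ satisfy $\mathbb E\phi=\delta>0$, $\mathbb EJ^2\lesssim\log^2(1/\epsilon)$, and $|\mathbb E[\phi\mid\text{record}]|\le\mu$ whenever $J\ge1$. Put $m=\lceil32(\kappa+5)\ln(1/\epsilon)\rceil$ and $s=60m\epsilon/\delta$. If $\epsilon$ and $s$ are sufficiently small, then*

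$$N(\epsilon)\ge\min\Big\{\epsilon^{-\kappa},\ \tilde\Omega\Big(\frac1{\delta s^4(s^2+\mu^2)}\Big)\Big\}.$$

*Proof.* **The objectives.** Draw $u_1,\dots,u_{M+1}$ independently and uniformly. Set $\Lambda=3Cs/L$ and $M+1=\lfloor\Delta/(2s\Lambda\delta)\rfloor\asymp1/(s^2\delta)$. A client with sign $\phi$ has objective

$$f_\phi(x)=s\Lambda\,\big[\delta H-(\phi-\delta)B\big](x/\Lambda),$$

so that $f(x)=s\Lambda\delta H(x/\Lambda)$. By Lemma 4, Assumption 1 holds and the heterogeneity is at most $2Cs\le\sigma_G$. Below, all auxiliary functions are evaluated at $x/\Lambda$. If $G_M<1$, then $\|\nabla f\|\ge s\delta/(15m)=4\epsilon$.

**The stochastic gradients.** Say that a query *opens* $i\in\{1,\dots,M\}$ if $V_i>1/4$. Let $\iota$ be the largest index it opens, or $0$ if there is none. Define

$$H_\iota=\frac1m\sum_{i,j}(|x_{ij}|-1)_+^2-\sum_{i<\iota}G_i(1+V_{i+1})-G_\iota,$$

$$B_\iota=\sum_{i<\iota}G_iV_{i+1}\prod_{i<j\le\iota}(1-G_j),\qquad U_\iota[z]=\frac{G_\iota\langle z,\tanh x_{\iota+1}\rangle}{m}.$$

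These functions involve only $u_1,\dots,u_\iota$. At the query point, $G_i$ and $\nabla G_i$ vanish for $\iota<i\le M$. Thus, at that point,

$$\nabla H=\nabla H_\iota-\nabla U_\iota[u_{\iota+1}],\qquad \nabla B=\nabla B_\iota+\nabla U_\iota[u_{\iota+1}].$$

The client draws a fresh $\xi\sim\mathcal N(0,I_{m+1})$, forms $(Z_0,Z)=\phi\cdot(1,u_{\iota+1})+\tau\xi$, and returns

$$s\big(\delta\nabla H_\iota+\delta\nabla B_\iota-Z_0\nabla B_\iota-\nabla U_\iota[Z]\big). \tag{4}$$

This is unbiased for $\nabla f_\phi$. Lemma 4 gives $\|\nabla B_\iota\|\lesssim1$ at the query point, and $\|\nabla U_\iota[z]\|\lesssim\|z\|/\sqrt m$. The variance is therefore $O(s^2\tau^2)$, and some $\tau\asymp1/s$ satisfies Assumption 3.

**Two experiments.** Consider a valid algorithm using at most $N\le\epsilon^{-\kappa}$ expected invitations. Allow it only $\bar N=\lceil16N\rceil$ invitations, and count its output as a final query. It then makes at most $N'=Q\bar N+1$ queries, whatever responses it receives. Since $M\lesssim\epsilon^{-2}$, for small $\epsilon$ we have

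$$N'M^2e^{-m/32}\le1/16. \tag{5}$$

Let $P$ be the joint law of $u$ and the transcript. Let $P_0$ be the corresponding law when $(Z_0,Z)=\tau\xi$ is used in (4).

In either experiment, the *run capped at $i$* uses the same randomness but ignores indices above $i$ when computing $\iota$. It agrees with any run having a higher cap, up to and including the first query point that opens an index above $i$ within that higher cap. Among the hidden vectors, it depends only on $u_1,\dots,u_{i+1}$ under $P$, and only on $u_1,\dots,u_i$ under $P_0$. By Hoeffding's inequality, a point independent of $u_j$ opens $j$ with probability at most $e^{-m/32}$.

Let $\mathcal E_i$ be the event that, in the run capped at $i$, the running maximum of $\iota$ takes each of the values $1,\dots,i$. The run capped at $M$ is the actual run.

Under $P$, two applications of Markov's inequality show that the output opens $M$ with probability at least $7/8$. If the running maximum skips a value $i$, then some query of the run capped at $i-1$ opens an index above $i$. By (5), this happens for some $i$ with probability at most $1/16$. Hence $P(\mathcal E_M)\ge1/2$.

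Under $P_0$, the event $\mathcal E_i$ requires both $\mathcal E_{i-1}$ and that some query of the run capped at $i-1$ opens $i$. That run determines $\mathcal E_{i-1}$ and is independent of $u_i$. So $P_0(\mathcal E_i)\le P_0(\mathcal E_{i-1})/16$, and $P_0(\mathcal E_M)\le16^{-M}$. Data processing gives

$$\mathrm{KL}(P\|P_0)\ge\tfrac12M\ln16-\ln2\ge M\ln2. \tag{6}$$

**Information per client.** Condition on $u$. The component of $(Z_0,Z)/\tau$ orthogonal to $(1,u_{\iota+1})$ is fresh standard Gaussian noise in both experiments. The parallel component is $\mathcal N(\phi b,1)$ under $P$ and $\mathcal N(0,1)$ under $P_0$, where $b^2=(m+1)/\tau^2=\tilde O(s^2)$.

These laws do not depend on the query. We may therefore draw in advance, for each of $\bar N$ clients, its record and a list of $QJ$ parallel components. Both experiments are the same randomized function of these independent objects, and the records have the same law in both.

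Fix a record with $J\ge1$ and put $t=QJb^2$. Let $\phi,\phi'$ be independent draws of the sign given that record. The two conditional laws of the list satisfy

$$1+\chi^2=\mathbb Ee^{t\phi\phi'}\le\cosh t+\mu^2\sinh t .$$

Their KL divergence is at most $\ln(1+\chi^2)\le t^2/2+\mu^2t$. Averaging over records and summing over clients gives

$$\mathrm{KL}(P\|P_0)\le\bar N\cdot\tilde O(s^4+\mu^2s^2).$$

Comparing with (6) and using $M\asymp1/(s^2\delta)$ proves the lemma. □

**Theorem 1.** *In the model of Section III, under Assumptions 1–4 and with the parameters fixed as above,*

$$N(\epsilon)=\tilde\Theta(\epsilon^{-\kappa})\qquad\text{as }\epsilon\to0,$$

*where $\kappa$ is given by (1). If $a>1/3$, then $N(\epsilon)=O(\epsilon^{-4})$. Algorithm 1 attains these upper bounds with $r=Q=1$.*

*Proof.* **Accuracy of Algorithm 1.** For a random sequence, write $\|X\|_T^2=T^{-1}\sum_{t<T}\mathbb E\|X_t\|^2$. We bound $v_t-\nabla f(x_t)$ in this norm by adding four errors.

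1. By Lemma 1, $\|\nabla f-g-\sum_{l\le n}D_l\|\le\sigma\epsilon$ everywhere.
2. The estimate $\hat g$ has error $O(\epsilon)$.
3. By Lemmas 1 and 2, the errors of the $\hat D_l$ at their refresh points contribute $O(\sum_le_l)=O(\epsilon)$.
4. Each $D_l$ is $6L2^{-l}$-Lipschitz. The distance travelled since its last refresh has norm at most $\eta q_l\|v\|_T$. Staleness therefore contributes at most $\sum_l12L\eta\,l^{-2}\|v\|_T\le\|v\|_T/4$.

Thus $\|v-\nabla f\|_T\le O(\epsilon)+\|v\|_T/4$, which implies $\|v-\nabla f\|_T\le O(\epsilon)+\|\nabla f\|_T/3$. Since $\eta\le1/L$, smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|^2+\frac\eta2\|v_t-\nabla f(x_t)\|^2 .$$

Summing yields $\|\nabla f\|_T^2\le2\Delta/(\eta T)+\|v-\nabla f\|_T^2$, and hence $\|\nabla f\|_T=O(\epsilon)$. Decreasing $\epsilon$ by a constant factor gives the required accuracy.

**Cost of Algorithm 1.** Step 1 costs $O(\epsilon^{-4})$ in total. Level $l$ is refreshed $T/q_l\asymp l^22^{-l}\epsilon^{-2}$ times. By Lemmas 1 and 2, its expected cost is at most a constant times

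$$\begin{cases}l^7\,2^{(2\gamma-1)l}\,\epsilon^{-4},&l\le l_*,\\ l^{10}\,2^{-5l}\,\epsilon^{-6}+l^9\,4^{(\gamma-1)l}\,\epsilon^{-4},&l>l_*.\end{cases} \tag{7}$$

Apart from the powers of $l$, each term is geometric in $l$, so it suffices to evaluate endpoints:

$$2^{(2\gamma-1)l_*}\epsilon^{-4}=2^{-5l_*}\epsilon^{-6}=\epsilon^{-(6+\theta)/(1+\theta)},\qquad4^{(\gamma-1)n}\epsilon^{-4}=\epsilon^{-2/\theta}.$$

The total is therefore $\tilde O(\epsilon^{-\kappa})$.

If $a>1/3$, then $\theta>2/3$ and $\gamma<1/2$. The first and third terms of (7) then sum to $O(\epsilon^{-4})$. So does the second, because $(6+\theta)/(1+\theta)<4$.

**Lower bound with exponent $4$.** Apply Lemma 5 with $p\equiv a$, $\phi\equiv1$ and $\delta=\mu=1$. This recovers the bound of [6] up to logarithms.

**Lower bound with exponent $(6+\theta)/(1+\theta)$.** Use Lemma 3 with $e^{-\pi(1+\theta)\lambda/2}=\epsilon$. Then $\delta\asymp\epsilon^{\theta/(1+\theta)}$, and both $s$ and $\mu$ are $\tilde O(\epsilon^{1/(1+\theta)})$. Lemma 5 gives $N(\epsilon)=\tilde\Omega(\epsilon^{-(6+\theta)/(1+\theta)})$.

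**Lower bound with exponent $2/\theta$.** Use Lemma 3 with $8\epsilon/\sigma_G\le\delta\lesssim\epsilon$, so that $\mu=\tilde O(\epsilon^{1/\theta})$. Consider the two one-dimensional instances

$$f_\phi^\pm(x)=\frac L2x^2\mp\frac{\sigma_G}2\phi x$$

with exact gradients. Both satisfy our assumptions for small $\epsilon$.

An output on the wrong side of zero has gradient at least $4\epsilon$ in magnitude. A valid algorithm with expected cost at most $N$, limited to $\bar N=\lceil16N\rceil$ invitations, therefore identifies the instance with probability at least $7/8$.

From each client it learns at most the record and, if $J\ge1$, the sign $\pm\phi$. For $\mu\le1/2$, the KL divergence per client is at most $\mu\ln\frac{1+\mu}{1-\mu}\le3\mu^2$. Pinsker's inequality forces $\bar N\mu^2\gtrsim1$, so $N(\epsilon)=\tilde\Omega(\epsilon^{-2/\theta})$. □

Theorem 1 and its proof have three consequences for democratic FL in this model.

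First, suppose that a bounded number of invitations is sent per round. For $a>1/3$, the error floor can be removed while retaining an $O(R^{-1/2})$ rate, with $R$ the expected number of rounds. For $a<1/3$, we have $\kappa>4$, and no algorithm has such a guarantee.

Second, additional local training cannot remove the $\epsilon^{-2/\theta}$ barrier. Its proof applies even if every accepting client discloses its entire objective.

Third, weights that depend only on a client's own record must sometimes be negative if the bias is to vanish. Fix $\lambda$ in Lemma 3 so that $\mu<\delta/2$. Every such nonnegative weighting of participating clients gives $\phi$ a weighted mean of at most $\mu$. On the instance $f^+_\phi$, the minimizer of the weighted objective then has squared gradient at least $\sigma_G^2\delta^2/16$, which is a constant.

## V. Comparisons

The three terms of (1) cross at $\theta=2/3$ and $\theta=\sqrt6-2$. With $a_*=\tan^2\big(\pi(\sqrt6-2)/4\big)\approx0.136$,

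$$\kappa=\begin{cases}4,&1/3\le a<1,\\ (6+\theta)/(1+\theta),&a_*\le a\le1/3,\\ 2/\theta,&0<a\le a_*.\end{cases}$$

In the last regime, non-convex training in any dimension is no harder, up to logarithms, than minimizing a one-dimensional quadratic.

Table I compares $\kappa$ with the guarantees that our analysis gives for two simpler methods. Estimating every correction directly at every step gives exponent $2+2/\theta$. Refreshing lazily without prediction gives $\max\{4,1+2/\theta\}$, by the first line of (7). Prediction improves on the latter guarantee for every $a<1/3$.

**Table I.** Exponents of $1/\epsilon$ in the number of invitations.

| $a$ | $\theta$ | Direct, every step | Direct, lazy | Algorithm 1 and lower bound |
|---|---|---|---|---|
| 0.9 | 0.966 | 4.07 | 4 | 4 |
| 0.5 | 0.784 | 4.55 | 4 | 4 |
| 1/3 | 0.667 | 5 | 4 | 4 |
| 0.2 | 0.535 | 5.74 | 4.74 | 4.26 |
| 0.1 | 0.390 | 7.13 | 6.13 | 5.13 |

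## VI. Concluding Remarks

We have determined, up to logarithmic factors, the invitation complexity of non-convex FL when clients that decline are blacklisted. A server can honor every refusal and still optimize the objective of the whole population. It retains the exponent of stochastic gradient descent exactly when the minimum acceptance probability is at least one third.

The result assumes an unlimited client pool, fixed acceptance probabilities with a known lower bound, and independent answers. It counts invitations rather than wall-clock time, and we have not optimized constants or evaluated the algorithm experimentally. Small client pools, and clients whose willingness changes as they are asked, remain open.
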